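# Anchored Preconditioning: Smooth Convex Optimization in Polynomial Time and Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm that minimizes any convex function with a Lipschitz Hessian on $\mathbb R^d$ in polynomial time and subquadratic memory. Let $b$ bound the logarithms of the dimension, the smoothness constants, the distance to a minimizer and the inverse accuracy. The algorithm uses $O(d^{3/2}b^3)$ bits of memory and $\mathrm{poly}(d,b)$ time and function evaluations. In particular, its dependence on the condition number is polylogarithmic. To our knowledge, all earlier black-box methods with such a time bound store $\Omega(d^2)$ bits. Our method keeps a dense preconditioner implicitly, as a sum of Hessians averaged along about $\sqrt d$ random directions around about $\sqrt d$ stored points. We prove that such a sum describes every sublevel set up to a polynomial factor, and that it can be found within the same memory.

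## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}F(w),$$

where $F$ is convex and smooth and is available only through an oracle.

First-order methods store a few vectors, but their cost grows polynomially with the condition number. Cutting-plane methods have logarithmic dependence on conditioning and accuracy, but they store a $d\times d$ matrix or about $d$ gradients.

Limited-memory curvature methods try to combine the two advantages. The OASIS method of Jahani et al. [9], for example, builds a diagonal preconditioner from Hessian-vector products. Its authors note that its guarantees, like those of limited-memory quasi-Newton methods, do not improve on gradient descent. This leaves a basic question:

> Can curvature information remove the polynomial dependence on conditioning without quadratic memory?

Woodworth and Srebro [20] posed the general trade-off between memory and oracle calls as an open problem. We answer the question above positively for functions with a Lipschitz Hessian. The Lipschitz constant may be exponentially large.

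A stored point costs $d$ numbers, yet it gives access through the oracle to the $d^2$ entries of a Hessian. One Hessian may say little about the shape of the problem: if $F$ is almost piecewise linear, it is nearly zero at most points and huge at the others. Averaging along $k$ random directions removes this irregularity outside a set whose relative volume is exponentially small in $k$. A random slice of dimension $m\approx k/b$ misses that set entirely. On the slice, a perturbed minimizer has curvature in all $m$ directions. So $k$ directions and about $d/m$ points suffice, and we take $m\approx\sqrt d$.

Our contributions are as follows.

- ***Subquadratic-Memory Algorithm.*** ANCHOR reaches accuracy $2^{-b}$ in polynomial time with $O(d^{3/2}b^3)$ bits, counting all scratch space and stored randomness (Theorem 4.9).
- ***Compressed Preconditioner.*** A sublevel set is approximated, within a polynomial factor, by an ellipsoid that the oracle regenerates from $O(\sqrt d\,b)$ stored vectors and short random seeds (Theorem 4.8).
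- ***Global Analysis.*** We assume no self-concordance, no warm start, and no diagonal, sparse or low-rank structure.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb B$ for the unit ball. For a subspace $V$, $P_V$ is its orthogonal projector and $A|_V$ is the restriction of the quadratic form $A$ to $V$. A *polynomial* quantity is one bounded by $(db)^{O(1)}$. All hidden constants are absolute.

## 2 Related Work

**Diagonal Preconditioning.** Kunstner et al. [12] compete with the best diagonal preconditioner up to a factor $O(\sqrt d)$. Jambulapati et al. [10] compute a nearly optimal diagonal preconditioner for a matrix. Both costs are polynomial in the condition number that remains after the best diagonal scaling, which can be exponential in $b$.

**Memory and Oracle Complexity.** Cutting-plane methods [19, 2] need $\mathrm{poly}(d,\log(1/\epsilon))$ oracle calls and quadratic memory. The closest earlier upper bound is due to Blanchard, Zhang and Jaillet [4]. For an integer $p\le d$, their method uses about $(d^2/p)\log(1/\epsilon)$ bits and $(C(d/p)\log(1/\epsilon))^p$ calls. It allows nonsmooth functions, but its number of calls is polynomial only when it saves a constant factor of memory.

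On the negative side, [14, 5, 6, 15] show that restricting memory raises the oracle complexity of Lipschitz convex optimization by polynomial factors in $d$. Blanchard [3] considers feasibility problems with an adversarial separation oracle. He shows that deterministic algorithms with $d^{2-\Omega(1)}$ bits need polynomially many calls in $1/\epsilon$. Sharan, Sidford and Valiant [18] conjectured a similar obstruction for regression on a stream of samples. Our algorithm relies on querying a smooth function repeatedly at the same points, so it applies to neither of those two models.

**Tools.** We borrow several ideas.

- The smoothing effect of integration over random planes is classical; see Falconer [8].
- Finding curvature by a random linear perturbation is the idea behind the Alexandrov maximum principle. A related averaging bound for Hessians appears in [13].
- Maintaining isotropic position by sampling follows [11, 2].
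- Rounding with a random shift, to make a Monte Carlo computation repeatable, is due to Saks and Zhou [17].

## 3 ANCHOR

We first describe the outer loop and then the stored preconditioner.

### 3.1 Frames and the Outer Loop

The algorithm follows a sequence of convex bodies

$$K=\{w:G(w)\le \ell\},\qquad G(w)=F(w)+\lambda\|w\|^2 .$$

A *frame of quality $Q$* for $K$ is a pair $(a,B)$ such that

$$a+B\,\mathbb B\subseteq K\subseteq a+Q\,B\,\mathbb B .$$

The vector $a$ is stored. The matrix $B$ is *implicit*, meaning that a subroutine computes any requested entry. Put $R=20d$.

**Algorithm 1 (ANCHOR).** Start with $\lambda=2^{5b}$, $\ell=2^{b+1}$ and the frame $(0,2^{-2b-1}I)$. Repeat the following stage.

1. Convert the current frame to a frame $(a,B)$ of quality $R$ (Lemma 4.4).
2. Build a record of a preconditioner $\hat D$ for $K$ by Algorithm 2.
3. If $\lambda>2^{-3b-1}$, halve $\lambda$. Otherwise compute $\tilde\gamma\in[\gamma/2,\gamma]$, where $\gamma=\ell-G(a)$. Return $a$ if $\tilde\gamma\le 2^{-b}/(4(R+1))$, and set $\ell\leftarrow\ell-\tilde\gamma/2$ if not.
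4. Use $a$ and a scaled Cholesky factor of $\hat D^{-1}$ as the next frame. Erase all older records.

### 3.2 The Stored Preconditioner

Use the coordinates $x$ defined by $w=a+Bx$, so that $\mathbb B\subseteq K\subseteq R\mathbb B$. Let

$$\varphi(x)=\inf\{t>0:x\in tK\},\qquad \psi=\varphi^3,\qquad H=\nabla^2\psi .$$

The gauge $\varphi$ is convex and $1$-Lipschitz. We evaluate it by bisection, and we evaluate derivatives of $\psi$ by finite differences.

For a matrix of *probes* $Y=[y_1,\dots,y_k]$ and $c$ uniform in $[0,1]^k$, define

$$\Psi(x)=\mathbb E_c\,\psi(x+Yc),\qquad \bar H=\nabla^2\Psi,\qquad \tau(x,c)=\operatorname{tr}\big(Y^TH(x+Yc)Y\big).$$

The Hessian may be concentrated on exponentially thin sets, so we estimate $\bar H(x)$ by importance sampling. Draw an index $j\in[k]$, coordinates $c_i\in[0,1]$ for $i\ne j$, and $t\in[-1,2]$, all uniformly and independently. Use bisection to solve

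$$y_j^T\nabla\psi(x+Yc)+c_j=t \tag{1}$$

for $c_j\in[0,1]$. Set

$$Z=\frac{3k}{k+\tau(x,c)}\,H(x+Yc), \tag{2}$$

or $Z=0$ if there is no solution. Let $M(x)$ be the average of $N$ pairwise independent copies of $Z$, generated from one short stored seed.

**Algorithm 2 (Compression).** Draw $Y$ with independent $\mathcal N(0,\sigma^2)$ entries and set $S=0$. Repeat:

1. Set $V=\{0\}$. While $\dim V<m$, find a unit vector $v\perp V$ with $v^TSv\le\lambda_{\min}(S|_{V^\perp})+\alpha$. If $v^TSv>2\alpha$, **return** $\hat D=S+P_V$. Otherwise add $v$ to $V$.
2. Draw $X$ from the uniform law on $K$, up to total variation error $\beta$. Draw $\theta\in V$ with independent coordinates uniform in $[-s,s]$. Approximately minimize
$$J(v)=\Psi(X+v)+\tfrac\nu2\|v\|^2-\langle\theta,v\rangle,\qquad v\in V,$$
by stochastic gradient descent. Call the result $\hat v$.
3. Store the *anchor* $\hat x=X+\hat v$ and a fresh seed. Set $S\leftarrow S+M(\hat x)$ implicitly.

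Equations (1) and (2) commute with affine changes of coordinates. We therefore store the record in the original coordinates. It consists of:

- $\lambda$, $\ell$ and $a$;
- the probes $BY$;
- the anchors $a+B\hat x$ and their seeds;
- the vectors $B^{-T}v$, for $v$ in the basis of the last $V$.

This record and the oracle determine $B^{-T}\hat DB^{-1}$, which is $\hat D$ in the original coordinates. **Reading its entries does not use $B$.** Hence the cost of reading a frame does not grow from stage to stage.

### 3.3 Parameters

For a sufficiently large absolute constant $C$, set

$$m=\lceil\sqrt d\,\rceil,\quad \beta=(db)^{-3},\quad \rho=\frac{\beta}{3d},\quad s=\frac{\rho}{4R\sqrt m},\quad \nu=\frac{\beta s}{2mR},\quad \zeta=\frac{\beta\nu}{28},\quad \alpha=\frac{\nu}{6m},$$

$$k=Cmb,\quad \sigma=\frac{\beta\rho}{2k\sqrt d},\quad \Lambda=\frac{16d}{\sigma^2},\quad N=\big\lceil(3k\Lambda/\zeta)^2\big\rceil .$$

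All of these numbers and their reciprocals are polynomial.

## 4 Theoretical Analysis

We state the assumptions and results here. Appendix A contains the proofs. Appendix B treats implicit linear algebra and finite precision.

**Assumption 4.1 (Convex).** $F$ is convex and twice continuously differentiable, and has a minimizer $w^*$.

**Assumption 4.2 (Size).** We are given an integer $b\ge\log_2(2d)$ such that, for all $w,w'$,

$$\|w^*\|,\ |F(0)|,\ \|\nabla^2F(w)\|\le2^b,\qquad \|\nabla^2F(w)-\nabla^2F(w')\|\le2^b\|w-w'\|.$$

Increasing $b$ if necessary, we assume that it exceeds a large absolute constant.

**Assumption 4.3 (Oracle).** Given a dyadic point $w$ and an integer $q$, a deterministic oracle returns $F(w)$ to within $2^{-q}$.

Algorithms are randomized Turing machines. Memory includes queries, answers and every random bit that is reused.

### 4.1 Geometry of One Stage

Throughout Sections 4.1 and 4.2 we assume

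$$2^{-3b-1}\le\lambda\le2^{5b},\qquad \ell\le2^{b+1},\qquad \ell-\min G\ge \frac{2^{-b}}{8(R+1)}. \tag{3}$$

Algorithm 1 maintains these conditions.

**Lemma 4.4 (Centering).** *Suppose $K$ has a frame of polynomial quality whose entries take polynomial time. With probability at least $1-2\beta$, we obtain in polynomial time a frame of quality $R$. Each request for an entry of the new frame takes polynomial time and fails with probability at most $2^{-b^2}$. The additional memory is $O(db)$.*

**Lemma 4.5 (Regularity).** *If $(a,B)$ has quality $R$, then*

$$\ell-G(a)\ge(\ell-\min G)/(R+1). \tag{4}$$

*Moreover, $\|B\|,\|B^{-1}\|\le2^{O(b)}$, the function $\psi$ is twice continuously differentiable, $H(0)=0$, and $H$ is $2^{O(b)}$-Lipschitz.*

### 4.2 Probes and Anchors

Let $\mathcal E$ be the event $\sum_j\|y_j\|\le\rho/2$. By Markov's inequality, $\Pr(\mathcal E)\ge1-\beta$.

Put $\Omega=4/\sigma$ and $\delta=c_0\zeta/(d\Omega^4)$, where $c_0$ is a small absolute constant. Let $\Delta(x)$ be the symmetric matrix that satisfies

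$$u^T\Delta(x)u=\frac{\Psi(x+\delta u)-2\Psi(x)+\Psi(x-\delta u)}{\delta^2}$$

for all $u$ of the form $e_i$ or $(e_i+e_j)/\sqrt2$ with $i<j$. On $\mathcal E$, the norm and the Lipschitz constant of $\Delta$ on $K$ are $O(d/\delta^2)$, which is polynomial. Define the defect

$$\operatorname{err}(x)=\|\bar H(x)-\Delta(x)\|+\mathbb E_c\big(\operatorname{tr}H(x+Yc)-\Lambda\tau(x,c)\big)_+ .$$

The first term measures irregularity of the averaged Hessian. The second measures the curvature that the sampler (1) may miss.

**Lemma 4.6 (Probes).** *For every fixed $x\in K$,*

$$\Pr_Y\big(\mathcal E\text{ and }\operatorname{err}(x)>2\zeta\big)\le2^{O(b)}4^{-k}.$$

**Lemma 4.7 (One anchor covers a subspace).** *There is a polynomial $U$ for which, with probability at least $1-2\beta$, the matrix $Y$ has the following property. For every $m$-dimensional subspace $V$, steps 2 and 3 of Algorithm 2 take polynomial time and, with probability at least $1-6\beta$, give*

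$$M(\hat x)|_V\succeq\tfrac\nu2I,\qquad \|M(\hat x)\|\le U .$$

The subspace $V$ may depend on $Y$. This allows all anchors to share the same probes.

**Theorem 4.8 (Compression).** *There is a polynomial $Q_0$ such that, given any frame of quality $R$, the following holds with probability $1-O(\sqrt d\,b\beta)$. Algorithm 2 stops after $O(\sqrt d\,b)$ anchors, and*

$$Q_0^{-2}I\preceq\hat D\preceq Q_0^2I .$$

*Its record has $O(d^{3/2}b^3)$ bits.*

### 4.3 Main Result

**Theorem 4.9.** *Suppose that Assumptions 4.1–4.3 hold. With probability at least $9/10$, ANCHOR returns $\hat w$ with*

$$F(\hat w)-F(w^*)\le2^{-b}.$$

*It uses $O(d^{3/2}b^3)$ bits of memory and $(db)^{O(1)}$ time and oracle calls.*

**Remark 4.10.** Suppose the bounds in Assumption 4.2 and the inverse accuracy are at most $\exp(d^{o(1)})$. Then the memory is $d^{3/2+o(1)}$, and the time is a fixed polynomial in $d$. This range includes superpolynomial condition numbers, for which the bounds of gradient descent, accelerated methods and OASIS are superpolynomial.

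## 5 Final Remarks

Quadratic memory is not needed for black-box convex optimization in polynomial time when the Hessian is Lipschitz. The oracle can regenerate a dense preconditioner from a small set of well-chosen points.

The result concerns complexity. The polynomial has high degree, the method needs accurate function values, and we make no claim of practical efficiency.

Three questions remain open: (1) whether the exponent $3/2$ can be lowered to $1$; (2) whether the theorem extends to nonsmooth functions, which is the setting of [20]; and (3) how few oracle calls suffice at this memory.

## A Theoretical Results and Proofs

### A.1 Cited Results

**Fact 1** [1]. Let $h$ be convex and $L$-Lipschitz on a cube of side $r$. A Metropolis walk on a fine grid, followed by a uniform draw from its final cell, samples the density proportional to $e^{-h}$ within total variation $\epsilon$. It takes $\mathrm{poly}(d,L,r,1/\epsilon)$ steps and stores only its current point.

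Suppose $\mathbb B\subseteq K\subseteq Q\mathbb B$, and apply Fact 1 to $h=L(\varphi-1)_+$ on $[-Q,Q]^d$. For $L>d$, the mass outside $K$ divided by the volume of $K$ is at most

$$\int_1^\infty d\,t^{d-1}e^{-L(t-1)}\,dt\le \frac d{L-d}.$$

So we can sample uniformly from $K$, within total variation $\epsilon$, in $\mathrm{poly}(d,Q,1/\epsilon)$ steps.

**Fact 2** [11]. If the uniform law on a convex body $K$ has mean $\mu$ and covariance $\Sigma$, then

$$\mu+\Sigma^{1/2}\mathbb B\subseteq K\subseteq\mu+(d+1)\Sigma^{1/2}\mathbb B .$$

**Fact 3** [16]. Let $J$ be $\nu$-strongly convex on a closed convex set, with minimizer $v^*$ and unbiased gradient estimates of norm at most $L$. Projected stochastic gradient descent with steps $1/(\nu t)$ satisfies $\mathbb E\|v_T-v^*\|^2\le4L^2/(\nu^2T)$.

### A.2 Proof of Lemma 4.4

Work in the coordinates of the given frame, and let $\mu,\Sigma$ be as in Fact 2. Since $K$ contains a unit ball, Fact 2 gives $\Sigma\succeq(d+1)^{-2}I$. Using Fact 1, compute and store $\tilde\mu$ such that $\|\Sigma^{-1/2}(\tilde\mu-\mu)\|\le1/4$ with probability at least $1-\beta$.

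Let $h=1/(4d(d+1)^2)$, and store one uniform shift $\omega\in[0,h)$. Define $\tilde\Sigma_{ij}$ by rounding $\Sigma_{ij}+\omega$ down to a multiple of $h$. Then $\|\tilde\Sigma-\Sigma\|\le dh$, so $\frac34\Sigma\preceq\tilde\Sigma\preceq\frac54\Sigma$.

With probability at least $1-\beta$, every $\Sigma_{ij}+\omega$ is at distance at least $\beta h/(2d^2)$ from the multiples of $h$. On this event, any estimate of $\Sigma_{ij}$ with smaller error yields exactly $\tilde\Sigma_{ij}$. Polynomially many fresh samples give such an estimate, with failure probability $2^{-q}$ for any polynomial $q$. Thus $\tilde\Sigma$ is a fixed implicit matrix, although its samples are never stored.

Let $T$ be a rounded Cholesky factor of $\tilde\Sigma$, so that $\frac14\Sigma\preceq TT^T\preceq4\Sigma$. By Fact 2,

$$\tilde\mu+\tfrac14T\,\mathbb B\subseteq K\subseteq\tilde\mu+(8d+10)\tfrac14T\,\mathbb B .$$

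Since $8d+10\le R$, composing with the given frame proves the lemma. ∎

### A.3 Proof of Lemma 4.5

In frame coordinates, let $x^*$ minimize $G$. Then $-x^*/R\in K$, and the origin is the convex combination of $x^*$ and $-x^*/R$ with weights $1/(R+1)$ and $R/(R+1)$. Convexity gives (4).

Assumption 4.2 gives $\min F\ge-2^{O(b)}$. By (3), $K$ therefore lies in a ball of radius $2^{O(b)}$ in the original coordinates. On this ball, $G$, $\nabla G$ and $\nabla^2G$ are bounded by $2^{O(b)}$ and are $2^{O(b)}$-Lipschitz. By (3) and (4), $K$ contains a ball of radius $2^{-O(b)}$ around $a$. This proves the bounds on $B$, so the bounds on $G$ also hold in frame coordinates.

In those coordinates, put $p(x)=x/\varphi(x)$ for $x\ne0$. Differentiating $G(p(x))=\ell$ gives

$$\nabla\varphi(x)=n(p):=\frac{\nabla G(p)}{\langle\nabla G(p),p\rangle}.$$

The implicit function theorem applies because convexity and (4) bound the denominator below by $2^{-O(b)}$. Differentiating again gives

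$$H(x)=\varphi(x)\,\Theta(p(x)),\qquad \Theta(p)=6nn^T+3\,Dn(p)\,(I-pn^T).$$

The map $\Theta$ is bounded by $2^{O(b)}$ and is $2^{O(b)}$-Lipschitz on $\partial K$. Also,

$$\varphi(x)\|p(x)-p(x')\|=\big\|x-x'+(\varphi(x')-\varphi(x))p(x')\big\|\le(1+R)\|x-x'\|.$$

Hence $H$, extended by $H(0)=0$, is $2^{O(b)}$-Lipschitz. ∎

### A.4 Proof of Lemma 4.6

**The first term of the defect.** Fix a unit vector $u$. Write $z=Y^Tu$ and $Y_\perp=(I-uu^T)Y$. Then $z\sim\mathcal N(0,\sigma^2I_k)$ is independent of $Y_\perp$. Condition on a value of $Y_\perp$ whose column norms sum to at most $1$, as they do on $\mathcal E$. Define

$$h(t,c)=\psi(x+tu+Y_\perp c)\,\mathbf 1\{|t|\le2,\ c\in[0,1]^k\},\qquad g_z(t)=\int h(t+\langle z,c\rangle,c)\,dc .$$

We have $\varphi\le4$ at all points that occur in $h$, so $\|h\|_1\le2^8$ and $\|h\|_2^2\le2^{14}$. On $\mathcal E$, $g_z(t)=\Psi(x+tu)$ for $|t|\le1$.

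With the Fourier kernel $e^{-2\pi i\langle\cdot,\cdot\rangle}$, we have $\hat g_z(\xi)=\hat h(\xi,-\xi z)$. A change of variables and Plancherel's theorem give

$$\int_{\mathbb R^k}\int_{\mathbb R}|\xi|^k|\hat g_z(\xi)|^2\,d\xi\,dz=\|h\|_2^2\le2^{14}.$$

The density of $z$ is at most $\sigma^{-k}$. By Markov's inequality, except with probability $2^{14}4^{-k}$,

$$\int|\xi|^k|\hat g_z(\xi)|^2\,d\xi\le\Omega^k .$$

In that case, use $|\hat g_z|\le2^8$ for $|\xi|\le\Omega$ and the Cauchy–Schwarz inequality elsewhere. Since $k\ge9$,

$$\int|\xi|^3|\hat g_z(\xi)|\,d\xi\le2^7\Omega^4+\Big(\Omega^k\cdot\frac{2\,\Omega^{7-k}}{k-7}\Big)^{1/2}=O(\Omega^4).$$

So $t\mapsto\Psi(x+tu)$ has third derivative $O(\Omega^4)$ on $(-1,1)$. Taylor's theorem gives

$$|u^T(\bar H(x)-\Delta(x))u|=O(\delta\Omega^4).$$

Take a union bound over the at most $d^2$ directions that define $\Delta$. On $\mathcal E$, except with probability $2^{14}d^24^{-k}$, we obtain $\|\bar H(x)-\Delta(x)\|=O(d\delta\Omega^4)\le\zeta$.

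**The second term of the defect.** Fix $c\neq0$ and complete $c/\|c\|$ to an orthonormal basis of $\mathbb R^k$. Let $Y'$ consist of the images under $Y$ of the other $k-1$ basis vectors. Then $Y'$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $Yc$.

Condition on $Yc$. This fixes $H=H(x+Yc)\succeq0$ and a top unit eigenvector $n$ of $H$. We have

$$\tau(x,c)\ge\frac{\operatorname{tr}H}{d}\,\|Y'^Tn\|^2 .$$

Thus $\operatorname{tr}H>\Lambda\tau$ forces every coordinate of $Y'^Tn$ to be smaller than $\sqrt{d/\Lambda}=\sigma/4$ in absolute value. This has probability at most $4^{1-k}$.

On $\mathcal E$, Lemma 4.5 gives $\operatorname{tr}H\le2^{O(b)}$. Integrating over $c$, the second term has expectation at most $2^{O(b)}4^{-k}$ on $\mathcal E$. Markov's inequality finishes the proof, since $1/\zeta\le2^{O(b)}$. ∎

### A.5 Proof of Lemma 4.7

Let $\pi$ be the uniform law on $K$. By Lemma 4.6, Fubini's theorem and Markov's inequality, with probability at least $1-2\beta$ the event $\mathcal E$ holds and

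$$\pi(\operatorname{err}>2\zeta)\le2^{O(b)}4^{-k}. \tag{5}$$

Fix such a $Y$ and any subspace $V$. At a cost of $\beta$ in probability, assume that $X$ has exactly the law $\pi$.

**Step 1: the slice is regular.** By Lemma 4.5, $\operatorname{err}$ is Lipschitz on $K$ with a constant $L_1\le(2^bk)^{O(1)}$. Put $r=\min\{\rho/2,\zeta/L_1\}$.

Suppose the slice $X+V$ contains a point with $\varphi\le1-\rho/2$ and $\operatorname{err}>3\zeta$. The $m$-dimensional ball of radius $r$ around that point lies in $K$ and has $\operatorname{err}>2\zeta$ throughout. The set $K\cap(X+V)$ lies in an $m$-dimensional ball of radius $R$. So the conditional $\pi$-measure of $\{\operatorname{err}>2\zeta\}$ on this slice is at least $(r/R)^m$.

By (5), the probability of drawing such a slice is at most

$$2^{O(b)}4^{-k}(R/r)^m\le4^{-k}(2^bk)^{O(m)}\le\beta,$$

because $k=Cmb$ and $C$ is large. Also, $\Pr(\varphi(X)>1-3\rho)\le3d\rho=\beta$. We may therefore assume

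$$\varphi(X)\le1-3\rho,\qquad \operatorname{err}\le3\zeta\ \text{ on }\ (X+V)\cap\{\varphi\le1-\rho/2\}. \tag{6}$$

**Step 2: the exact minimizer has curvature.** Let $v(\theta)$ minimize $J$. On $\mathcal E$,

$$(\varphi-\rho/2)_+^3\le\Psi\le(\varphi+\rho/2)^3 .$$

Hence $J(0)\le(1-5\rho/2)^3$. If $\varphi(X+v)=1-\rho$, then $\|v\|\le2R$ and

$$J(v)\ge(1-3\rho/2)^3-2Rs\sqrt m\ge(1-5\rho/2)^3+\rho-\rho/2>J(0).$$

By convexity, $\varphi(X+v(\theta))<1-\rho$ for every $\theta$ in the cube.

The inverse function theorem gives

$$Dv(\theta)=\big(\bar H(X+v(\theta))|_V+\nu I\big)^{-1}\succ0 .$$

The range of $v$ has diameter at most $2R$. Integrating $\partial v_i/\partial\theta_i$ over $\theta_i\in[-s,s]$ and summing over $i$ gives $\mathbb E\operatorname{tr}Dv\le mR/s$. With probability at least $1-\beta$, we thus have $\operatorname{tr}Dv\le mR/(\beta s)=1/(2\nu)$, and so

$$\bar H(X+v(\theta))|_V\succeq\nu I. \tag{7}$$

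**Step 3: an approximate minimizer suffices.** On the ball $\|v\|\le2R$, the vector

$$P_V\nabla\psi(X+v+Yc)+\nu v-\theta$$

is an unbiased estimate of $\nabla J(v)$ of polynomial norm. Let $L_2=O(d/\delta^2)$ bound the Lipschitz constant of $\Delta$ on $K$. By Fact 3, polynomially many steps give

$$\|\hat v-v(\theta)\|\le\min\{\rho/2,\ \zeta/L_2\}$$

with probability at least $1-\beta$. Then (6) applies both at $\hat x$ and at $X+v(\theta)$. Comparing $\bar H$ with $\Delta$ at these two points gives

$$\|\bar H(\hat x)-\bar H(X+v(\theta))\|\le3\zeta+\zeta+3\zeta\le\nu/4. \tag{8}$$

**Step 4: the estimator is accurate.** At $x=\hat x$, the left side of (1) takes values in $[-1,2]$. Its derivative in $c_j$ is $1+y_j^THy_j\ge1$. So the sampled point $c$ has the sub-probability density

$$\frac1k\sum_{j=1}^k\frac{1+y_j^THy_j}{3}=\frac{k+\tau}{3k}$$

on $[0,1]^k$. It follows that $\mathbb EZ=\bar H(\hat x)$.

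Write $Z=Z_1+Z_2$, where $Z_1=Z\min\{1,\Lambda\tau/\operatorname{tr}H\}$, with $Z_1=0$ if $Z=0$. Both parts are positive semidefinite, and $\operatorname{tr}Z_1\le3k\Lambda$. The expectation $\mathbb E\operatorname{tr}Z_2$ is the second term of $\operatorname{err}(\hat x)$, so it is at most $3\zeta$. Use pairwise independence and the Frobenius norm for $Z_1$, and the triangle inequality for $Z_2$:

$$\mathbb E\|M(\hat x)-\bar H(\hat x)\|\le\frac{3k\Lambda}{\sqrt N}+6\zeta\le7\zeta=\frac{\beta\nu}4 .$$

So the error is at most $\nu/4$ with probability at least $1-\beta$. Together with (7) and (8), this gives $M(\hat x)|_V\succeq\frac\nu2I$. It also gives $\|M(\hat x)\|\le\|\Delta(\hat x)\|+1\le U$ for some $U=O(d/\delta^2)$. The six failure probabilities sum to $6\beta$. ∎

### A.6 Proof of Theorem 4.8

Suppose the conclusion of Lemma 4.7 holds for each anchor. When an anchor is added, $\operatorname{tr}(S|_V)\le2\alpha m$. With $T=S+\alpha I$, we have

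$$T|_V\preceq3\alpha mI=\tfrac\nu2I\preceq M(\hat x)|_V .$$

By the Courant–Fischer theorem, the positive semidefinite matrix $T^{-1/2}M(\hat x)T^{-1/2}$ has at least $m$ eigenvalues that are at least $1$. So each anchor multiplies $\det(S+\alpha I)$ by at least $2^m$. After $n$ anchors,

$$2^{nm}\le(1+nU/\alpha)^d .$$

Therefore $n\le n_0=O(\sqrt d\,b)$. A union bound over the first $n_0+1$ attempts gives the stated probability.

At termination, $S|_{V^\perp}\succeq\alpha I$ and $\|S\|\le n_0U$. Write $x=v+v'$ with $v\in V$ and $v'\perp V$, and put $\|x\|_A^2=x^TAx$. Then $\|v\|\le\|x\|_{\hat D}$, and

$$\sqrt\alpha\,\|v'\|\le\|v'\|_S\le\|x\|_S+\sqrt{n_0U}\,\|v\|\le\big(1+\sqrt{n_0U}\big)\|x\|_{\hat D}.$$

Also $\|\hat D\|\le n_0U+1$. These bounds give a polynomial $Q_0$ that depends only on $d$ and $b$.

The record holds $k+n_0+m+1=O(\sqrt d\,b)$ vectors of $O(db)$ bits each, and $n_0$ seeds of $O(kb)$ bits each. Its size is $O(d^{3/2}b^2+db^3)$. ∎

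### A.7 Proof of Theorem 4.9

**Initialization.** Put $r_0=2^{-2b}$. Initially $\lambda r_0^2=2^b$, and $\|\nabla F(0)\|\le2^{2b}$.

- If $\|w\|\le r_0/2$, then $G(w)\le2^b+1+2^b/4\le\ell$.
- If $\|w\|=3r_0$, then $G(w)\ge-2^b-3+9\cdot2^b>\ell$.

So the initial frame has quality $6$.

**Consecutive bodies are comparable.** Let $K'$ be the body after step 3 of Algorithm 1.

Suppose $\lambda$ was halved. For $w\in K'$, convexity gives

$$F(w/2)+\lambda\|w/2\|^2\le\tfrac12\Big(F(0)+F(w)+\tfrac\lambda2\|w\|^2\Big)\le\ell .$$

Thus $0\in K\subseteq K'\subseteq2K$ in the original coordinates. Suppose instead that $\ell$ was lowered. Then $\tilde\gamma\le\gamma$ and convexity give $a+\frac12(K-a)\subseteq K'\subseteq K$.

In both cases, in the coordinates of $(a,B)$,

$$\tfrac12\mathbb B\subseteq K'\subseteq3R\,\mathbb B .$$

Let $E=\{x:x^T\hat Dx\le1\}$. By Theorem 4.8, $E/(2Q_0)\subseteq K'\subseteq3RQ_0E$. Allowing for rounding, step 4 produces a frame of quality at most $24RQ_0^2$. Neither this bound nor the time needed to read the frame depends on the stage.

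**Number of stages.** The parameter $\lambda$ is halved $8b+1$ times. During these stages $\ell-\min G\ge2^b$.

In each later stage that does not stop, (4) shows that $\ell-\min G$ shrinks by a factor of at most $1-1/(4(R+1))$. Its new value is at least $\gamma-\tilde\gamma/2\ge\tilde\gamma/2$, so (3) is preserved. Since $\ell-\min G\le2^{O(b)}$ throughout, there are $O(db)$ stages.

**Accuracy.** At termination, (4) gives $\ell-\min G\le2(R+1)\tilde\gamma\le2^{-b-1}$. Hence

$$F(a)\le G(a)\le F(w^*)+\lambda\|w^*\|^2+2^{-b-1}\le F(w^*)+2^{-b}.$$

**Probability and resources.** The total failure probability is at most

$$O(db\cdot\sqrt d\,b\,\beta)+(db)^{O(1)}2^{-b^2}=O(1/b).$$

Together with the negligible rounding events of Appendix B.3, this is below $1/10$ for large $b$.

Each stage nests a constant number of polynomial-time subroutines, so it takes polynomial time. At any moment we hold at most two records, one basis of $V$, and $O(db+kb)$ bits of scratch space. This is $O(d^{3/2}b^3)$ bits. We abort if the time or memory bound is exceeded, which happens only on the failure events. ∎

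## B Additional Algorithm Details

### B.1 Implicit Linear Algebra

Let $A$ be an implicit matrix with $O(b)$-bit dyadic entries. Multiplying a vector by $A$ needs $O(db)$ bits.

Any minor of $A$ can be computed exactly in polynomial time and $O(db)$ bits, as follows.

1. Scale the entries to integers. By Hadamard's bound, the minor has $O(db)$ bits.
2. Work modulo a prime larger than $d$. Compute the traces of the first $d$ powers of the submatrix by repeatedly multiplying each coordinate vector. Newton's identities then give the determinant, as in [7].
3. Repeat for $O(db)$ primes of $O(b)$ bits, combining the residues one at a time by the Chinese remainder theorem.

Entries of inverses and Cholesky factors are obtained from minors by division and square roots. They are therefore available to any $O(b)$-bit precision within the same bounds. We treat the rounded values as the exact entries of a new implicit matrix.

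Step 1 of Algorithm 2 uses the power method on the restriction of $I-S/(2n_0U)$ to $V^\perp$. We start from the projection of each coordinate vector and keep the best result. One of these starts has overlap at least $d^{-1/2}$ with a top eigenvector, so additive accuracy $\alpha$ takes polynomially many steps.

### B.2 Seeds

One copy of $Z$ uses $q=O(kb)$ random bits. We store two uniform elements $\xi_0,\xi_1$ of the field with $2^q$ elements. Copy $i$ uses $\xi_0+\iota_i\xi_1$, where $\iota_1,\dots,\iota_N$ are distinct field elements. These strings are uniform and pairwise independent. For the analysis, append independent lower-order bits to obtain the continuous variables of Section 3.2.

### B.3 Finite Precision

We keep $C_1b$ fractional bits, where the constant $C_1$ is chosen last. Continuous random variables are coupled with their rounded versions.

By Lemma 4.5, the coordinate changes and the maps $\psi$, $\nabla\psi$ and $H$ have norms and Lipschitz constants $2^{O(b)}$ on the regions we use. These bounds do not depend on $C_1$. Bisection and finite differences, run with a larger constant multiple of $b$ bits, therefore evaluate them to within $2^{-C_1b}$.

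The left side of (1) has slope at least $1$, and the denominator in (2) is at least $k$. So $Z$ is $2^{O(b)}$-Lipschitz in $x$, $Y$ and its continuous random inputs, except where the solution of (1) leaves $[0,1]$. Rounding changes that outcome, or the index $j$, with probability $2^{-\Omega(C_1b)}$ per copy.

Outside these events, each computed matrix $M(\hat x)$ is within $2^{-\Omega(C_1b)}$ of the one analyzed. Rounding adds an error of the same order per step to the Metropolis walk, to stochastic gradient descent and to the power method. There are polynomially many steps, and every tolerance in Appendices A.2, A.5 and A.6 is inverse polynomial. These errors therefore affect only absolute constants.

Each record is rounded afresh and refers to no earlier record, so the required precision does not grow across stages.
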